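# Polynomial-Time Learning of Log-Linear Softmax Survival Models under Unknown Censoring with Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many survival models output the probabilities of $B$ time bins through a softmax. Right censoring makes their logarithmic score nonconvex, even when the logits are linear in $d$ parameters. We prove that a well-specified model with linear logits can nevertheless be learned in polynomial time. The censoring is conditionally independent. Its distribution is unknown and may depend arbitrarily on the covariates, provided that follow-up extends to the last bin with probability at least $\epsilon$ for every subject. We obtain average squared Hellinger error $\eta$ on the subjects whose last bin has probability at least $\epsilon$, which is all subjects under the usual positivity assumption. The sample size is $\mathrm{poly}(d,1/\epsilon,\log(R/\eta))/\eta$, where $R$ bounds the product of the parameter and feature norms. The algorithm takes Newton steps on time-weighted proper scoring rules, chosen so that each expected step points toward the truth. We also show that EM and gradient flow can fail under arbitrarily light censoring, and that statistical query algorithms need the follow-up condition.

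## 1. Introduction

A *strictly proper scoring rule* is a loss whose expectation is minimized only by the true distribution (Gneiting & Raftery, 2007). Properness locates the minimum, but it does not say how to find it. For a softmax model with linear logits and fully observed outcomes, this causes no difficulty, because the logarithmic score is convex in the parameters.

In *survival analysis*, the outcome is an event time, and for some subjects we learn only that it exceeds a *censoring time*. Softmax outputs over time bins are used in multi-task logistic regression (Yu et al., 2011), in DeepHit (Lee et al., 2018), and by Yanagisawa (2023). A censored subject contributes the logarithm of a sum of softmax outputs to the logarithmic score, and convexity is lost.

Yanagisawa (2023) extended four scoring rules to censored data. He proved them proper when certain weights are correct. These weights are conditional probabilities under the true distribution, so his results reduce the learning problem to finding the weights. His experiments estimate them by *iterative reweighting* (IR), which recomputes them from the current model. No guarantee is given that this procedure, or any efficient one, finds the correct weights.

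The usual remedies for censoring do not settle this question. Inverse probability weighting requires the censoring distribution, which cannot be estimated if it is an arbitrary function of the covariates. Nor can we keep only the subjects with complete follow-up, because an early event hides how long follow-up would have lasted.

**Our contributions.** We answer the question for well-specified softmax models with linear logits and conditionally independent censoring. We assume that follow-up extends to the last bin with probability at least $\epsilon$ for every subject.

First, we show that EM, and gradient flow on the two scoring rules that performed best in Yanagisawa (2023), can fail under arbitrarily light censoring (Proposition 4.1). Second, we construct time-weighted logarithmic scores whose expected negative gradient points toward the true parameter, even far from it (Theorem 4.2). They yield an online algorithm for adversarial covariates (Theorem 4.3).

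Third, we give a polynomial-time learning algorithm, which is our main result (Theorem 4.4). Its guarantee covers the subjects whose last bin has probability at least $\epsilon$, and hence everyone under the usual positivity assumption. The degree of the polynomial does not depend on $\epsilon$, the dependence on the norms is polylogarithmic, and the sample size does not depend on the number of bins. The algorithm also recovers the weights of all four scoring rules for these subjects (Corollary 4.5). To our knowledge, this is the first polynomial-time guarantee for this model under unknown covariate-dependent censoring.

Finally, we prove a statistical query lower bound showing that the follow-up condition cannot be removed (Theorem 5.1).

## 2. Related Work

The censored logarithmic score is proper (Rindt et al., 2022). Jonkers et al. (2026) construct censored versions of other scores from a known or separately estimated censoring distribution. Self-consistent weights are used for quantile regression by Portnoy (2003) and Pearce et al. (2022). Two lines of computational work are closest to ours.

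- **Coarse labels.** Fotakis et al. (2021) learn multiclass logistic regression efficiently from set-valued labels, despite the nonconvex likelihood. Their coarsening is drawn independently of the example. In our setting, this corresponds to censoring that does not depend on the covariates.
- **Hazard models.** Fernandez et al. (2024) apply the Online Newton Step to a model with a log-linear hazard, whose censored loss is convex. Zilberstein et al. (2026) study efficient learning under outcome-dependent truncation and censoring for hazard models with a linear predictor. The hazard of a softmax model depends nonlinearly on all later logits, so it is not of this form.

We use several known tools. The time-weighted score is a variant of the hazard scores of Dawid & Musio (2014), and starting it at a later time is landmarking (van Houwelingen, 2007). The update is the Online Newton Step (Hazan et al., 2007), with confidence ellipsoids and a determinant argument as in Dani et al. (2008). Abstaining when uncertain follows Li et al. (2008). The main new ingredient is the choice of weights in Theorem 4.2.

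## 3. Preliminaries

A subject has covariates $x$, an event time $T$ and a censoring time $C$. We observe $x$, $z=\min\{T,C\}$ and $\delta=\mathbf 1(T\le C)$. We rescale time so that bin $i$ is $(i,i+1]$ for $i=0,\dots,B-1$. The last bin starts at $t_*=B-1$.

Given known features $\phi_i(x)\in\mathbb R^d$, the model assigns to bin $i$ the probability

$$f_{\theta,i}(x)=\frac{\exp\langle\theta,\phi_i(x)\rangle}{\sum_j\exp\langle\theta,\phi_j(x)\rangle}.$$

Subtracting $\phi_{B-1}$ from all features, we take $\phi_{B-1}=0$. As in Yanagisawa (2023), the CDF $F_\theta$ is linear within each bin. This class contains multi-task logistic regression and any linear softmax layer on a fixed representation. It also covers discrete-time data censored at bin boundaries, since we can draw the position of an event within its bin ourselves.

**Assumption 3.1.** The conditional CDF of $T$ is $F=F_{\theta^*}$. Moreover, $\|\theta^*\|\le1$ and $\|\phi_i(x)\|\le R/3$ for a known $R\ge3$.

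**Assumption 3.2.** $T$ and $C$ are independent given $x$.

**Assumption 3.3.** $\Pr(C\ge t_*\mid x)\ge\epsilon$ for all $x$, for a known $\epsilon\in(0,1]$.

Any bounds on the parameter and the features can be put in this form by scaling. Nothing else is assumed about the distributions of $x$ and $C$. We write $f_i=f_{\theta^*,i}$ and

$$\mathcal X_\epsilon=\{x: f_{B-1}(x)\ge\epsilon\}.$$

The usual positivity assumption is that $\Pr(z\ge t_*\mid x)\ge\epsilon$ for all $x$. It implies Assumption 3.3, and it implies that every $x$ belongs to $\mathcal X_\epsilon$.

For $t\le t_*$ in bin $i$, let $\phi(t)=\phi_i(x)$ and

$$u_\theta(t)=a_i(x)\,e^{\langle\theta,\phi(t)\rangle},\qquad U_\theta(t)=1+\int_t^{t_*}u_\theta(s)\,ds,\qquad \lambda_\theta=\frac{u_\theta}{U_\theta}.$$

With $a_i=1$, the survival function is $U_\theta(t)/U_\theta(0)$ and the hazard is $\lambda_\theta$. Theorems 4.2 and 4.3 also allow known *offsets* $a_i(x)\ge0$ in the model, which we need to prove Theorem 4.4.

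The squared Hellinger distance is $h^2(F,\hat F)=1-\sum_i(f_i\hat f_i)^{1/2}$. It satisfies $h^2\le\min\{1,\mathrm{KL}\}$ and $\mathrm{TV}\le\sqrt2\,h$, and it is subadditive over independent samples. We write $\|v\|_V^2=v^\top Vv$. Running time counts arithmetic operations on real numbers, including $\exp$, $\log$ and square roots.

## 4. Training with Proper Scoring Rules

We first examine the existing algorithms in Sec. 4.1. We then construct our scoring rules in Sec. 4.2 and use them in Secs. 4.3 and 4.4.

### 4.1. Failure of Iterative Reweighting

Suppose that censoring occurs only at bin boundaries. The rule $S_{\rm Cen\text{-}log}$ of Yanagisawa (2023), with correct weights, is then $-\log\hat f_i$ for an event in bin $i$, and $-\log(1-\hat F(z))$ for a censored subject. His extension of the Brier score is

$$S_{\rm Cen\text{-}Brier}=\sum_i\big(w_i(1-\hat f_i)^2+(1-w_i)\hat f_i^2\big),$$

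where $w_i$ is the conditional probability of bin $i$ given $(z,\delta)$. IR computes $w_i$ from the current model and holds it fixed when differentiating.

**Proposition 4.1.** For every $B\ge6$, there is a well-specified instance with $d=1$ and no covariates in which $\Pr(C<B)=5/B$ and $f_{B-1}\ge1-1/B$. When run on the population from $\theta=0$, none of the following algorithms ever gives the last bin a probability above $1/B$:

- gradient flow on $S_{\rm Cen\text{-}log}$;
- gradient flow on $S_{\rm Cen\text{-}Brier}$ with IR;
- the EM algorithm.

*Proof.* See Appendix A.1. ∎

### 4.2. Time-Weighted Logarithmic Score

For a function $m\ge0$ on $(0,t_*]$, let

$$S_m(\theta,(z,\delta))=\int_0^{\min\{z,t_*\}}m\,\lambda_\theta\,dt-\delta\,\mathbf 1(z\le t_*)\,m(z)\log\lambda_\theta(z).$$

With $y(t)=\Pr(z\ge t\mid x)$, its expectation is $\int my(\lambda_\theta-\lambda_{\theta^*}\log\lambda_\theta)\,dt$. Thus $S_m$ is proper for every fixed $m$ and every censoring distribution. The choice $m=1$ gives the censored logarithmic score.

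These rules have a common minimizer, but their gradients differ elsewhere. We use this freedom by choosing a new $m$ for each subject. Set

$$L=2+\log\frac1\epsilon,\qquad \alpha^2=\frac{\epsilon^2}{24L},\qquad M=\frac{20RL}{\epsilon^2\alpha^2}.$$

Fix $x$, an estimate $\hat\theta$, and a union $W\subseteq(0,t_*]$ of bins whose logits we regard as uncertain. Write $\lambda=\lambda_{\theta^*}$ and $\hat\lambda=\lambda_{\hat\theta}$. The *landmark* $t_0$ is the smallest $t\ge0$ such that

$$\int_{(t,t_*]}\hat\lambda\le L-1\qquad\text{and}\qquad\int_{W\cap(t,t_*]}\hat\lambda\le\frac1M. \tag{1}$$

Let $I=(t_0,t_*]$. We put $m=0$ outside $I$, $m=1$ on $I\setminus W$, and $m=M$ on $I\cap W$. Define

$$g=-\nabla_\theta S_m(\hat\theta,(z,\delta)),\qquad H=M\int_{I\cap W}\hat\lambda\,\phi\phi^\top dt.$$

Both can be computed without knowing $\theta^*$ or the censoring distribution. For the analysis, define

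$$D=\int m\,(\lambda-\hat\lambda)\log\frac{\lambda}{\hat\lambda}\,dt,\qquad J=\min\Big\{1,\frac{\epsilon^2D}{16}\Big\}.$$

**Theorem 4.2.** Let Assumptions 3.1–3.3 hold, and put $\Delta=\theta^*-\hat\theta$. Suppose that $|\langle\Delta,\phi(t)\rangle|\le R$ for all $t$, and that $|\langle\Delta,\phi(t)\rangle|\le\alpha$ for $t\notin W$. Then

$$\mathbb E[\langle\Delta,g\rangle\mid x,z\ge t_0]\ge J,$$

$$\mathbb E[\langle\Delta,g\rangle^2\mid x,z\ge t_0]+\Delta^\top H\Delta\le17R^2M^2J.$$

*Proof.* See Appendix A.2. ∎

**Remarks.** The gradient at time $t$ can be misleading only through errors in the distribution after $t$. Beyond the landmark, the estimate puts little mass on uncertain bins. If the truth also puts little mass there, the misleading term is of second order. Otherwise, events are observed in those bins often enough for the weight $M$ to dominate it. The theorem needs no accuracy on $W$, and $W$ may be the whole interval.

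### 4.3. Online Algorithm

Suppose that $N$ subjects arrive one at a time, and that each observation is revealed before the next subject arrives. An adversary chooses each $x$ and its censoring distribution after seeing the past. Assumptions 3.1–3.3 hold conditionally on the past. Set

$$\gamma=\frac1{200R^2M^2},\qquad\beta^2=1+(d+1)\log(N+1).$$

**Algorithm 1.** Start with $\theta=0$ and $V=\mathrm{Id}$. For each subject, do the following.

1. Let $W$ be the union of the bins with $\beta\|\phi_i(x)\|_{V^{-1}}>\alpha$. Compute $t_0$ and $m$ for $\hat\theta=\theta$. Predict $F_\theta(\cdot\mid x)$ if $t_0=0$, and abstain otherwise.
2. Observe $(z,\delta)$. If $z\ge t_0$, set $V\leftarrow V+\gamma^2(gg^\top+H)$ and then $\theta\leftarrow\theta+\gamma V^{-1}g$.
3. While $\|\theta\|>2$, set $s=\theta/\|\theta\|$ and $\theta\leftarrow\theta-V^{-1}s/(s^\top V^{-1}s)$.

The *loss* of a round is $\min\{1,\mathrm{KL}(F\,\|\,F_\theta)\}$ if the algorithm predicts, and $\mathbf 1(x\in\mathcal X_\epsilon)$ if it abstains. This divergence is between the uncensored distributions at $x$.

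**Theorem 4.3.** Under Assumptions 3.1–3.3, Algorithm 1 uses $O(N(Bd^2+d^3))$ operations. Its expected total loss is at most

$$\Gamma=O\big(R^8L^9\epsilon^{-20}\,d^2\log^2(N+1)\big).$$

*Proof.* See Appendix A.3. ∎

Initially, the algorithm may use only a short window before the last bin. The window grows as the later logits become certain. This resembles the grid search of Portnoy (2003), but it runs backward in time and separately for each subject.

### 4.4. Learning from Independent Samples

Theorem 4.3 is polynomial in $R$, and its predictions come with abstentions. For independent samples, we reduce the dependence on $R$ to a polylogarithmic one and return a single parameter.

**Theorem 4.4.** Let Assumptions 3.1–3.3 hold, and let $\eta\in(0,1)$. There is a randomized algorithm that takes

$$n=\frac1\eta\,\mathrm{poly}\Big(d,\frac1\epsilon,\log\frac R\eta\Big)$$

independent observations and runs in time $\mathrm{poly}(n,d,B,\log R)$. With probability at least $9/10$, it returns a $\hat\theta$ satisfying

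$$\mathbb E_x\big[\mathbf 1(x\in\mathcal X_\epsilon)\,h^2(F,F_{\hat\theta})\big]\le\eta.$$

If $\Pr(z\ge t_*\mid x)\ge\epsilon$ for all $x$, the indicator can be omitted.

*Proof.* See Appendix A.4. ∎

We now return to the four scoring rules of Yanagisawa (2023). For a subject censored at $c$, each weight has the form $w=\Pr(T\in E\mid T>c,x)$ for a known interval $E$. The exception is Portnoy's loss at level $\tau$, for which we may take $w=\max\{0,\tau-F(c)\}/(1-F(c))$. Let $\hat w$ be the same weight computed from $F_{\hat\theta}$.

**Corollary 4.5.** When the conclusion of Theorem 4.4 holds, each of these weights satisfies

$$\mathbb E\big[\mathbf 1(x\in\mathcal X_\epsilon)(1-\delta)\,|\hat w-w|\big]\le\sqrt{8\eta}.$$

*Proof.* Fix $x$ and $C=c$. The subject is censored with probability $1-F(c)$. The numerators $w(1-F(c))$ and $\hat w(1-F_{\hat\theta}(c))$ differ by at most $\mathrm{TV}(F,F_{\hat\theta})$, and so do the denominators. Since $0\le\hat w\le1$, we get $(1-F(c))|\hat w-w|\le2\,\mathrm{TV}\le\sqrt8\,h$. Now average and apply Jensen's inequality. ∎

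## 5. Necessity of Follow-Up

Some follow-up is clearly needed to identify the late bins. For efficient algorithms, it is needed even to learn the first bin, which may never be censored.

A *statistical query* of tolerance $\kappa$ specifies a function of $(x,z,\delta)$ with values in $[-1,1]$. The answer is its expectation, up to an adversarial error of at most $\kappa$ (Kearns, 1998).

**Theorem 5.1.** Let $k\ge2$, $p\ge2k$, $0<\epsilon\le1/4$ and $n_0=\binom pk$. There is a family of instances satisfying Assumptions 3.1–3.3, with

$$B=2^{k-1}+2,\qquad d=(B-1)(p+1),\qquad R=\mathrm{poly}(B,p),$$

in which $f_{B-1}(x)\ge1/4$ for all $x$, and for which the following statements hold.

1. With unlimited computation, $O(k\log p)$ observations identify the instance with probability $9/10$, regardless of $\epsilon$.
2. Consider any algorithm making at most $n_0^{1/3}/10$ statistical queries of tolerance $2\epsilon+n_0^{-1/3}$. On some instance, its probability of returning $\hat f_0$ with $\mathbb E_x|\hat f_0-f_0|\le1/250$ is less than $1/2$.

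*Proof.* See Appendix A.5. ∎

For $k=\lceil\log_2p\rceil$ and large $p$, the parameters $B$, $d$ and $R$ are polynomial in $p$, while $n_0=p^{\Omega(\log p)}$. Hence polynomially many queries of inverse polynomial tolerance do not suffice once $1/\epsilon$ is superpolynomial.

## 6. Conclusion

Under positivity and conditionally independent censoring, well-specified softmax survival models with linear logits can be learned in polynomial time, with no model for the censoring. The same algorithm supplies the weights that the scoring rules of Yanagisawa (2023) require. It works by changing the proper scoring rule during training.

Our exponents are large and unoptimized, and we make no claim about practical performance. We do not treat trainable hidden layers or misspecified models. It also remains open whether Assumption 3.3 alone permits a comparable guarantee for subjects who almost never survive to the last bin.

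## Appendix A. Proofs of Theorems

### A.1. Failure of Iterative Reweighting

We prove Proposition 4.1. Let $\phi_i=1/B$ for $i\le B-3$, $\phi_{B-2}=1$ and $\phi_{B-1}=0$. Take $\theta^*=-2B\log B$; rescaling gives the normalization of Assumption 3.1. Every bin except the last has unnormalized mass at most $B^{-2}$, so $f_{B-1}\ge1-1/B$. Let $C=B-2$ with probability $5/B$, and $C=B$ otherwise.

Let $\mu(\theta)$ be the mean of $\phi$ under $F_\theta$. Let $\tilde\mu(\theta)$ be its population mean when censored outcomes are imputed from $F_\theta$. At $\theta=0$, a censored subject has imputed mean $1/2$. Therefore

$$\tilde\mu(0)\ge\frac5B\Big(1-\frac1B\Big)\frac12\ge\frac2B>\mu(0).$$

The derivative of the expected $S_{\rm Cen\text{-}log}$ is $\mu-\tilde\mu$, which is negative at zero. Since $\partial_\theta f_{\theta,i}=f_{\theta,i}(\phi_i-\mu)$, the IR derivative of $S_{\rm Cen\text{-}Brier}$ at zero is $(2/B)(\mu(0)-\tilde\mu(0))<0$. Thus neither flow leaves $[0,\infty)$.

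The EM update is $\theta\mapsto\mu^{-1}(\tilde\mu(\theta))$. Both $\mu$ and $\tilde\mu$ are increasing, because their derivatives are a variance and an average of conditional variances. Hence EM also stays in $[0,\infty)$.

For $\theta\ge0$ all logits are nonnegative, so $f_{\theta,B-1}\le1/B$. ∎

### A.2. Time-Weighted Logarithmic Score

We prove Theorem 4.2. Unhatted functions refer to $\theta^*$, and hatted ones to $\hat\theta$. Bins with offset zero are omitted from all integrals.

**Basic identities.** For $t\le t_*$, put

$$r=\langle\Delta,\phi\rangle,\qquad\rho=\frac U{\hat U},\qquad\bar r(t)=\frac1{\hat U(t)}\int_t^{t_*}\hat u\,r,$$

$$\ell=\log\frac\lambda{\hat\lambda}=r-\log\rho,\qquad K=\log\rho-\bar r.$$

Set $r=0$ on the last bin. Then $\rho(t)$ and $\bar r(t)$ are the means of $e^{r(T)}$ and $r(T)$ under $F_{\hat\theta}$, given $T>t$. Consequently,

$$|\log\rho|\le R,\qquad0\le K\le2R,\qquad|\ell|\le2R,\qquad|\ell+K|=|r-\bar r|\le2R.$$

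Differentiation gives $(\hat UK)'=-\hat u(e^\ell-1-\ell)$, and $K(t_*)=0$. Since $e^\ell-1-\ell\le(e^\ell-1)\ell$, we obtain for $t\in I$

$$K(t)=\int_t^{t_*}\frac{\hat U(s)}{\hat U(t)}\,\hat\lambda\,(e^\ell-1-\ell)\,ds\le D. \tag{2}$$

By (1), we have $\int m\hat\lambda\le L$ and $\hat U(t_0)\le e/\epsilon$.

Write $\xi=\langle\Delta,g\rangle$. Since $\langle\Delta,\nabla\log\hat\lambda\rangle=r-\bar r=\ell+K$,

$$\xi=\delta\,\mathbf 1(z\le t_*)\,m(z)(\ell+K)(z)-\int_0^{\min\{z,t_*\}}m\hat\lambda(\ell+K)\,dt. \tag{3}$$

In particular, $|\xi|\le2R(M+L)\le4RM$.

Let $\mathbb E_0$ denote expectation given $x$ and $z\ge t_0$, and put $y_0=y/y(t_0)$. By Assumptions 3.2 and 3.3, the conditional density of an observed event on $I$ is $y_0\lambda$, and

$$\epsilon\,\frac{U(t)}{U(t_0)}\le y_0(t)\le1\qquad(t\in I).$$

Taking expectations in (3) gives

$$\mathbb E_0\xi=\int m\,y_0\hat\lambda\,(e^\ell-1)(\ell+K)\,dt. \tag{4}$$

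Let $q=\int_{I\cap W}u$. Because $|r|\le\alpha\le48^{-1/2}$ outside $W$,

$$U(t_0)\le e^\alpha\hat U(t_0)+q\le3.2/\epsilon+q. \tag{5}$$

We prove $\mathbb E_0\xi\ge J$ in two cases.

**Case 1: $q\le\alpha^2$.** By (5), $y_0\ge\epsilon^2/4$ on $I$. For $t\in I$, the inequality $\log\rho\le\rho-1$ gives

$$K(t)\le\frac1{\hat U(t)}\int_t^{t_*}\hat u\,(e^r-1-r)\,ds.$$

Outside $W$ we have $e^r-1-r\le\alpha^2$, so that part contributes at most $\alpha^2$. At $s\in W$ with $s>t$, the integrand divided by $\hat U(t)$ is at most $u(s)+R\hat\lambda(s)$, because $\hat U(t)\ge\hat U(s)\ge1$. Hence

$$K\le\alpha^2+q+\frac RM\le3\alpha^2=\frac{\epsilon^2}{8L}.$$

Together with (2), this yields $\int m\hat\lambda K^2\le\epsilon^2D/8$.

Next,

$$(e^\ell-1)(\ell+K)\ge\tfrac12(e^\ell-1)\ell-\tfrac12K^2.$$

This is immediate for $\ell\ge0$. For $\ell<0$, use $2(1-e^\ell)K\le(1-e^\ell)^2+K^2$ and $1-e^\ell\le-\ell$. Substituting into (4),

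$$\mathbb E_0\xi\ge\frac{\epsilon^2}8D-\frac{\epsilon^2}{16}D\ge J.$$

**Case 2: $q>\alpha^2$.** By (5),

$$\int_{I\cap W}y_0\lambda\ge\frac{\epsilon q}{3.2/\epsilon+q}\ge\frac{\epsilon^2\alpha^2}4.$$

For every real $\ell$,

$$(e^\ell-1)\ell\ge\max\{0,\,e^\ell-2\}. \tag{6}$$

Indeed, $(e^\ell-1)(1-\ell)$ is nonpositive outside $[0,1]$, and it is at most $e^\ell(1-\ell)\le1$ inside.

Also, $(e^\ell-1)K\ge-2R$. In (4), we use the lower bound $e^\ell-2$ from (6) on $W$ and the lower bound $0$ elsewhere. This gives

$$\mathbb E_0\xi\ge\frac{M\epsilon^2\alpha^2}4-(2+2R)L=5RL-(2+2R)L\ge1\ge J.$$

**Second moments.** We always have $\xi^2\le16R^2M^2$ and $\Delta^\top H\Delta\le R^2$. This proves the second inequality when $J=1$. Assume now that $J<1$, so that $D=16J/\epsilon^2$.

The inequality $1-e^{-v}\ge v/(1+v)$ for $v\ge0$ implies

$$\max\{1,e^\ell\}\,\ell^2\le3R\,(e^\ell-1)\ell. \tag{7}$$

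Thus $\int m(\lambda+\hat\lambda)\ell^2\le6RD$. By (6), $\int m\lambda\le D+2L$. Using $K\le\min\{2R,D\}$ on $I$, we get

$$\int m(\lambda+\hat\lambda)K^2\le4R^2D+6RLD.$$

Apply $(v_1-v_2)^2\le2v_1^2+2v_2^2$ and Cauchy–Schwarz to (3). Since $m\le M$ and $\int m\hat\lambda\le L\le M$,

$$\mathbb E_0\xi^2\le2M\int m(\lambda+\hat\lambda)(\ell+K)^2\le64MR^2LD\le16R^2M^2J.$$

Finally, $\log\rho(t)=\int_t^{t_*}(\lambda-\hat\lambda)$ and $(\lambda-\hat\lambda)\ell\ge2(\lambda-\hat\lambda)^2/(\lambda+\hat\lambda)$. Cauchy–Schwarz gives

$$(\log\rho(t))^2\le\frac D2\int_I(\lambda+\hat\lambda)\qquad(t_0\le t\le t_*). \tag{8}$$

The last integral equals $2\int_I\hat\lambda+\log\rho(t_0)\le2L+R$. Using $r=\ell+\log\rho$, (1), (7) and (8),

$$\Delta^\top H\Delta=M\int_{I\cap W}\hat\lambda r^2\le(7R+2L)D\le\frac{144RL}{\epsilon^2}J\le MJ.$$

Adding the two bounds completes the proof. ∎

### A.3. Online Algorithm

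We prove Theorem 4.3. At the start of each round $\|\theta\|\le2$, so $|\langle\theta^*-\theta,\phi\rangle|\le R$. We track the potential $\Phi=\|\theta^*-\theta\|_V^2$, which is initially at most $1$.

**One round.** Put

$$X=\mathbf 1(z\ge t_0)\,\big(\gamma^2(\xi^2+\Delta^\top H\Delta)-2\gamma\xi\big).$$

The bounds $|\xi|\le4RM$ and $\Delta^\top H\Delta\le R^2$ give $|X|\le1$ and $X^2\le10\gamma^2(\xi^2+\Delta^\top H\Delta)$.

Let $V'$ be the matrix after Step 2. Expanding the square shows that this step changes $\Phi$ by $X+\gamma^2g^\top V'^{-1}g$. This includes the case $z<t_0$, in which $g=0$. Moreover,

$$\gamma^2g^\top V'^{-1}g\le\operatorname{tr}\big(V'^{-1}(V'-V)\big)\le\log\det V'-\log\det V.$$

Since $\|g\|\le4RM$ and $\operatorname{tr}H\le R^2$, each round increases $\operatorname{tr}V$ by at most $1$. Therefore $\log\det V\le d\log(N+1)$ throughout.

In Step 3, $\langle s,\theta-\theta^*\rangle\ge1$. Each iteration thus decreases $\Phi$ by at least $1/(s^\top V^{-1}s)\ge1$.

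Step 2 increases $\Phi$ by at most $2$, so Step 3 iterates at most $2N+1$ times in total. The integral of $\hat\lambda$ over an interval is a difference of values of $\log\hat U$, so $t_0$, $g$ and $H$ have closed forms. This proves the bound on the running time.

**Confidence.** Call a round *valid* if $\Phi\le\beta^2$ at its start. In a valid round, Cauchy–Schwarz gives $|\langle\Delta,\phi\rangle|\le\alpha$ outside $W$, so Theorem 4.2 applies.

Condition on the past, on $x$, and on its censoring distribution. Using $e^X\le1+X+X^2$,

$$\mathbb E e^X\le1+y(t_0)\big(-2\gamma J+187\gamma^2R^2M^2J\big)\le e^{-\gamma y(t_0)J}.$$

Hence the exponential of the sum of $X+\gamma y(t_0)J$ over the valid rounds so far is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/N$, this sum never exceeds $\log N$.

On that event, induction on the rounds gives

$$\Phi+\gamma\sum y(t_0)J\le1+\log N+d\log(N+1)\le\beta^2, \tag{9}$$

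where the sum is over the completed rounds. In particular, every round is valid.

**Loss.** There are three kinds of rounds with nonzero loss.

*(a) The algorithm predicts.* Then $y(t_0)=1$ and $m\ge1$ on $(0,t_*]$. Thus

$$\mathrm{KL}(F\,\|\,F_\theta)=\int_0^{t_*}(1-F)(\lambda\ell-\lambda+\hat\lambda)\le D,$$

and the loss is at most $16J/\epsilon^2$.

In the other rounds, $t_0>0$ and $x\in\mathcal X_\epsilon$. Then $y(t_0)\ge\epsilon^2$, and by continuity one of the inequalities in (1) is an equality.

*(b) The first inequality is an equality.* Since $\int_I\lambda\le\log(1/\epsilon)=L-2$, we have $\log\rho(t_0)\le-1$. Inequality (8) gives $D\ge1/L$, so $J\ge\epsilon^2/(16L)$.

In both (a) and (b), the loss is at most $16L\epsilon^{-4}y(t_0)J$. By (9), the expected total loss from these rounds is at most $1+16L\beta^2/(\gamma\epsilon^4)$.

*(c) The second inequality is an equality.* The definition of $W$ gives $\operatorname{tr}(V^{-1}H)\ge\alpha^2/\beta^2$. With conditional probability at least $\epsilon^2$, we have $z\ge t_0$, and then $\log\det V$ increases by at least

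$$\log\Big(1+\frac{\gamma^2\alpha^2}{\beta^2}\Big)\ge\frac{\gamma^2\alpha^2}{2\beta^2}.$$

The total increase is at most $\beta^2$. Hence the expected number of these rounds is at most $2\beta^4/(\gamma\alpha\epsilon)^2$.

We may therefore take

$$\Gamma=1+\frac{16L\beta^2}{\gamma\epsilon^4}+\frac{2\beta^4}{(\gamma\alpha\epsilon)^2},$$

which has the stated order. ∎

### A.4. Learning from Independent Samples

We prove Theorem 4.4. By adding a zero feature, we may assume $d\ge2$.

We use the shallow-cut ellipsoid lemma (Grötschel et al., 1988, Sec. 3.3). Let $\mathcal E=\{\theta_0+Av:\|v\|\le1\}$ with $A$ invertible, and let $s\ne0$. Then the set

$$\Big\{\theta\in\mathcal E:\ \langle s,\theta-\theta_0\rangle\le\frac{\|A^\top s\|}{2d}\Big\}$$

lies in an ellipsoid of volume at most $e^{-c_0/d}\operatorname{vol}\mathcal E$. This ellipsoid is computable in $\mathrm{poly}(d)$ operations, and $c_0>0$ is an absolute constant.

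**Parameters.** Let $N_3=\lceil c_1d\eta^{-1}\log(Rd/\eta)\rceil$ for a sufficiently large absolute constant $c_1$. Given an integer $N_2$, set

$$\nu=\frac{\epsilon^2}{100N_2},\qquad Q=\Big\lceil\frac{d^2\log(2R)}{c_0}\Big\rceil,\qquad N_1=\Big\lceil\frac{\log(100(Q+1))}\nu\Big\rceil,$$

$$b=\log\big(200(Q+1)N_1\big),\qquad R_0=4d(b+1).$$

Let $\Gamma$ be the bound of Theorem 4.3 with $N_2$ rounds and with $3R_0$ in place of $R$. It is bounded by a polynomial in $d$, $1/\epsilon$, $\log R$ and $\log N_2$. We can therefore choose

$$N_2=N_3\cdot\mathrm{poly}\big(d,1/\epsilon,\log(R/\eta)\big)\qquad\text{with}\qquad N_2\ge10^7N_3\Gamma.$$

The algorithm has three stages and uses at most $(Q+1)N_1+N_2+N_3$ observations, which is of the stated order. If a step is undefined, it returns $0$.

**Stage 1: reducing the norm.** Start with the ball $\mathcal E$ of radius $2$ about the origin. For the current ellipsoid, call $x$ *retained* if $U_{\theta_0}(0)\le e^{b+1}$. Call bin $i$ *wide* at $x$ if $\|A^\top\phi_i(x)\|>R_0$. The last bin is never wide.

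Read fresh observations, and apply the lemma in either of the following situations.

- If $x$ is not retained and $z\ge t_*$, cut with $s=\nabla_\theta U_{\theta_0}(0)$.
- If $x$ is retained and an event is observed in a wide bin $i$, cut with $s=-\phi_i(x)$.

Stop after $N_1$ consecutive observations cause no cut. Return $0$ if more than $Q$ cuts are required.

Let $\mathcal B$ be the ball of radius $1/R$ about $\theta^*$. It lies in the initial ellipsoid, and on $\mathcal B$ each logit is within $1$ of its true value. We show that cuts are unlikely to remove any of it.

A cut of the first kind preserves $\mathcal B$ whenever $U_{\theta^*}(0)\le e^b$. Indeed, $U_\theta(0)\le e^{b+1}<U_{\theta_0}(0)$ on $\mathcal B$, so convexity gives $\langle s,\theta-\theta_0\rangle<0$ there. If instead $U_{\theta^*}(0)>e^b$, then $z\ge t_*$ has conditional probability less than $e^{-b}$.

A cut of the second kind preserves $\mathcal B$ whenever $\langle\theta^*-\theta_0,\phi_i\rangle\ge-(2b+1)$, because $R_0/(2d)=2b+2$. For retained $x$, the bins violating this inequality have total probability at most $e^{-(2b+1)}U_{\theta_0}(0)\le e^{-b}$.

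By a union bound, with probability at least $0.99$ every cut preserves $\mathcal B$. Comparing volumes then shows that at most $Q$ cuts occur.

An ellipsoid whose probability of being cut by an observation exceeds $\nu$ survives $N_1$ observations with probability at most $e^{-\nu N_1}$. Hence, with probability at least $0.98$, the final ellipsoid contains $\theta^*$ and has cut probability at most $\nu$. We condition on such an ellipsoid. Assumptions 3.2 and 3.3 give

$$\Pr(x\in\mathcal X_\epsilon,\ x\text{ not retained})\le\frac\nu{\epsilon^2}, \tag{10}$$

$$\Pr(x\text{ retained},\ T\text{ in a wide bin})\le\frac\nu\epsilon. \tag{11}$$

**Stage 2: running Algorithm 1.** Write $\theta^*=\theta_0+Av^*$ with $\|v^*\|\le1$. For retained $x$, let $F'$ be the law of $T$ conditioned to avoid the wide bins.

This is a model with parameter $v^*$. A bin that is not wide has offset $e^{\langle\theta_0,\phi_i\rangle}$ and feature $A^\top\phi_i$, whose norm is at most $R_0$. A wide bin has offset and feature zero. The last bin is at least as likely under $F'$ as under $F$.

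Run Algorithm 1 in this model on $N_2$ fresh observations. Replace each subject that is not retained by an uncensored dummy subject with all offsets and features zero before the last bin. Such a subject causes no update and no loss.

Consider the ideal run in which, for retained subjects, an event time in a wide bin is redrawn from $F'$ before censoring. Theorem 4.3 applies to this run. By (11), it agrees with the actual run except with probability $N_2\nu/\epsilon\le0.01$.

Choose a round uniformly at random, and freeze the state at its start. Let $\mathcal A$ be the set of retained $x$ on which this state predicts, and let $\tilde F$ be its prediction. In the ideal run, the state is independent of the next subject, so its expected population loss is at most $\Gamma/N_2\le10^{-7}/N_3$. By Markov's inequality and the coupling, with probability at least $0.98$,

$$\Pr(x\in\mathcal X_\epsilon\setminus\mathcal A,\ x\text{ retained})+\mathbb E_x\big[\mathbf 1_{\mathcal A}\,h^2(F',\tilde F)\big]\le\frac{10^{-5}}{N_3}. \tag{12}$$

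We condition on such a state.

**Stage 3: a convex fit.** Draw $N_3$ fresh covariates. For those in $\mathcal A$, simulate a bin from $\tilde F$, and leave the others unlabelled. Return a $\hat\theta$ in the unit ball whose uncensored log-likelihood on the labelled examples is within $1$ of the maximum over that ball. This is a convex problem with Lipschitz constant at most $RN_3$. The ellipsoid method solves it in $\mathrm{poly}(d,B,N_3,\log R)$ operations.

By (11), (12) and subadditivity of $h^2$, the total variation distance between this sample and one labelled by $F$ is at most

$$\frac{N_3\nu}\epsilon+\sqrt{2\cdot10^{-5}}\le0.02.$$

It therefore suffices to analyze labels drawn from $F$. We use the standard likelihood argument (see Zhang, 2006).

Put $\mathcal R(\theta)=\mathbb E_x[\mathbf 1_{\mathcal A}h^2(F,F_\theta)]$, and let $\mathcal L(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$. Then

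$$\mathbb Ee^{\mathcal L(\theta)/2}=(1-\mathcal R(\theta))^{N_3}.$$

Take a $1/(2RN_3)$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(6RN_3)^d$. By Markov's inequality and a union bound, with probability at least $0.99$,

$$\tfrac12\mathcal L(\theta)\le-N_3\mathcal R(\theta)+\log(100|\mathcal N|)\qquad\text{for all }\theta\in\mathcal N.$$

Let $\theta'$ be a net point nearest to $\hat\theta$. Their log-probabilities differ by at most $1/N_3$ in every bin. Hence $\mathcal L(\theta')\ge-2$ and $\mathcal R(\hat\theta)\le\mathcal R(\theta')+1/N_3$. It follows that

$$\mathcal R(\hat\theta)\le\frac{2+\log100+d\log(6RN_3)}{N_3}\le\frac\eta2.$$

By (10) and (12), $\Pr(x\in\mathcal X_\epsilon\setminus\mathcal A)\le\eta/2$. Since $h^2\le1$, the claimed error bound follows. The failure probabilities of the three stages sum to at most $0.07$. ∎

### A.5. Necessity of Follow-Up

We prove Theorem 5.1 by embedding a parity problem and applying the Fourier argument of Kearns (1998) and Blum et al. (1994).

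Let $x$ be uniform on $\{\pm1\}^p$. An instance is indexed by a set $\mathcal S=\{i_1<\dots<i_k\}$. Write $\chi_{\mathcal S}(x)=\prod_jx_{i_j}$.

The first and last bins have logit zero. The middle bins are indexed by the vectors $\sigma\in\{\pm1\}^k$ with $\prod_j\sigma_j=1$, and they have logits

$$\frac{\log k}2\Big(\sum_j\sigma_jx_{i_j}-k\Big).$$

These are affine in $x$, so a linear softmax layer with the stated $d$ and $R$ represents every instance. Let $C=B$ with probability $\epsilon$, and $C=1$ otherwise.

The unnormalized mass of bin $\sigma$ is $k^{-j}$, where $j$ is the Hamming distance between $\sigma$ and $x_{\mathcal S}$. Summing over even or odd $j$ gives

$$\frac1{f_0(x)}=\frac1{f_{B-1}(x)}=2+\tfrac12\Big(1+\frac1k\Big)^k+\tfrac12\chi_{\mathcal S}(x)\Big(1-\frac1k\Big)^k<3.6.$$

Since $(1-1/k)^k\ge1/4$, we have $f_0=\bar f-\omega\chi_{\mathcal S}$, where $\bar f$ and $\omega$ do not depend on $\mathcal S$ and $1/104\le\omega\le1/2$.

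An event in the first bin is always observed. The expectation of its indicator times $\chi_{\mathcal S'}(x)$ is $-\omega$ if $\mathcal S'=\mathcal S$, and zero for every other $k$-set $\mathcal S'$. Hoeffding's inequality and a union bound prove the first statement.

For the second statement, let $P_0$ be the observation law with $C=1$ and $f_0\equiv\bar f$. For a query $\psi$, put

$$\psi_1(x)=\int_0^1\psi(x,t,1)\,dt-\psi(x,1,0).$$

Then $|\psi_1|\le2$, and

$$|\mathbb E_{\mathcal S}\psi-\mathbb E_{P_0}\psi|\le2\epsilon+\omega\,\big|\mathbb E_x[\psi_1\chi_{\mathcal S}]\big|.$$

By Parseval's identity, the last term exceeds $n_0^{-1/3}$ for at most $n_0^{2/3}$ sets $\mathcal S$.

Fix the algorithm's randomness, and answer each query with its expectation under $P_0$. The entire sequence of answers is admissible for at least $9/10$ of the instances, and the resulting output does not depend on the instance.

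Distinct instances have functions $f_0$ at $L^1$ distance $\omega>2/250$, so this output is accurate for at most one of them. For a uniformly random instance, the success probability is therefore at most $1/10+1/n_0<1/2$. Averaging over the algorithm's randomness completes the proof. ∎
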